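# Mean estimation when you can't store the trace; or, the price of pebbling in quantum Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a random variable of variance at most 1 is computed from a random seed by a classical program that makes $T$ black-box updates to a $w$-bit state. The algorithm of Kothari and O'Donnell estimates its mean to within $1/n$ using $O(nT)$ updates, if all $T$ intermediate states are kept in quantum memory. We find the cost when only $k\le T/16$ of them fit.

Let $r$ be the least integer with $\binom{k+r}{k}>T$. Provided $w\ge Ck\log^3(nT)$, every algorithm with $kw$ qubits needs $\Omega(nT\min\{\sqrt r,n\})$ updates, even with intermediate measurements and unlimited classical memory. A new algorithm matches this bound using two more $w$-qubit registers and logarithmically many further qubits. If classical memory is also charged, and $w\ge T^{\Omega(1)}\log^2(nT)$, then any asymptotic speedup over classical sampling requires memory $\Omega(w\log T)$.

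## 1 Introduction

Consider a classical simulation, say of a stock price over $T$ days. It draws a uniform seed $x\in[N]$, sets $v_0=0^w$, and computes
$$v_t=g_t(x,v_{t-1})\in\{0,1\}^w,\qquad t=1,\dots,T.$$
The last state encodes a real number $y$, with mean $\mu$ and standard deviation $\sigma$. By *Mean Estimation* we mean the following task: given that $\sigma\le1$, output $\mu\pm1/n$ with probability at least $2/3$. We treat the steps $g_t$ as black boxes and count calls to them.

Ordinary sampling makes $O(n^2T)$ calls and overwrites each state with the next. Kothari and O'Donnell [KO23] showed that a quantum computer needs only $O(n)$ runs of the code, hence $O(nT)$ calls. But those runs must be reversible, and the conversion they use keeps the whole trace $v_1,\dots,v_T$.

*Can the same speedup be had in roughly the space of the original program?* Two ways of saving space are known.

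1. **Reversible pebbling** [Ben89] keeps $O(\log T)$ states and makes $O(T^{1+\gamma})$ calls per run, for any fixed $\gamma>0$.
2. **Spooky pebbling** [Gid19, KSS21] measures states away and later repairs the resulting signs. With $k+2$ registers it makes $O(rT)$ calls per run. Here and throughout,
$$r=\min\Big\{j:\binom{k+j}{k}>T\Big\}.$$

Lower bounds for these pebble games do not answer the question. A quantum algorithm need not store states one to a register, follow a definite schedule, or ever complete a reversible run. In fact, pebbling every run turns out to be suboptimal.

**Theorem 1.1.** *There is a constant $C$ such that the following hold for $n\ge3$ and $1\le k\le T/16$.*

*(a) If $w\ge Ck\log^3(nT)$, every Mean Estimation algorithm with $kw$ qubits and unlimited classical memory makes $\Omega(nT\min\{\sqrt r,n\})$ calls on some program with $N\le n^2$.*

*(b) For all $w$ and $N$, Mean Estimation can be solved with $O(nT\min\{\sqrt r,n\})$ calls, using $(k+2)w+O(\log(NT))$ qubits together with classical memory.*

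For large $n$ and fixed $k$, the bound is $nT^{1+1/(2k)}$. For $k=\Theta(\log T)$ it is $nT\sqrt{\log T}$. In the range of part (a), the cost $O(nT)$ is attainable only with $k=T^{\Omega(1)}$ registers.

When classical bits are charged too, the speedup can vanish entirely.

**Theorem 1.2.** *Suppose $n\ge3$, $k\ge 1$, $8^k\le T/4$ and $w\ge C8^k\log^2(nT)$. Every Mean Estimation algorithm with $kw$ bits and qubits in total makes $\Omega(n^2T)$ calls on some program with $N\le n^2$.*

So for $w\ge T^{\Omega(1)}\log^2(nT)$, Bennett's $\Theta(w\log T)$ is the least memory at which a speedup is possible.

| Qubits | Classical memory | Calls | Reference |
|---|---|---|---|
| $O(Tw)$ | small | $O(nT)$ | [KO23] |
| $O(w\log T)$ | small | $O(nT^{1+\gamma})$ | [KO23] with [Ben89] |
| $(k+2)w$ | free | $O(nTr)$ | [KO23] with [Gid19, KSS21] |
| $(k+2)w$ | free | $O(nT\min\{\sqrt r,n\})$ | **Theorem 1.1(b)** |
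| $kw$ | free | $\Omega(nT\min\{\sqrt r,n\})$ | **Theorem 1.1(a)** |
| $kw$ | included in $kw$ | $\Omega(n^2T)$ | **Theorem 1.2** |

*Table 1. Additive logarithmic memory is omitted. The last two rows require the stated hypotheses on $k$ and $w$.*

**Remark.** The lower bounds also apply to the main guarantee of [KO23], error $\sigma/n$ with $\sigma$ unknown. Our upper bound uses a known bound on $\sigma$. The hard instance is a rare event, as in Grover's problem, and we do not claim the same lower bounds for $[0,1]$-valued outputs.

### 1.1 Methods

The hard program is a chain of passwords. For each seed $x$, choose independent uniform *labels* $h_{x,1},\dots,h_{x,T-1}\in\{0,1\}^w$. Put $h_{x,0}=0^w$, and let $h_{x,T}\in\{0,1\}$ say whether $x$ is *marked*. Define
$$g_t(x,v)=\begin{cases}h_{x,t}&\text{if }v=h_{x,t-1},\\0^w&\text{otherwise.}\end{cases}$$
Call a query *valid* if it falls in the first case.

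Let $\Psi^\emptyset$ and $\Psi^x$ be an algorithm's purified final states when nothing is marked and when only $x$ is marked. Let $q_x$ be the total weight of valid queries to seed $x$ in the unmarked run. Weights and squared norms are averaged over the labels. Both lower bounds come from the next theorem.

**Theorem 1.3.** *Consider an algorithm making $Q\le n^2T$ calls, with memory and parameters as in Theorem 1.1(a). For some $\tau=\Omega(rT)$ and every $x$,*
$$\|\Psi^x-\Psi^\emptyset\|^2\le O\Big(1+\frac Q\tau\Big)\cdot\Big(\frac{q_x}{T}+2^{-w/4}\Big).$$
*With memory and parameters as in Theorem 1.2, this holds with $\tau=Q+T$.*

For comparison, the usual hybrid argument [BBBV97] gives $4Qq_x$.

To prove it, we write the final state as a sum over *histories*, which record the valid query made at each time. Each history determines a pebbling, and histories that hold too many pebbles have tiny coherent amplitude. There are exponentially many histories, however, so we cannot bound them one at a time. Instead we build a shallow decision tree that finds the excess pebbles, and we bound each leaf as a whole.

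The square root in Theorem 1.1 comes from an asymmetry. Running the program forward costs $T$ calls, whereas cleaning up costs about $rT$. Our algorithm shares one cleanup among $r$ forward runs.

### 1.2 Earlier work

The closest lower bounds we know are these three.

- Frank and Ammer [FA17] prove an oracle lower bound for *classical reversible* machines. Our way of reading pebbles from both past and future queries follows theirs; see also [DNW05].
- Kornerup, Sadun and Soloveichik [KSS21] prove tight bounds *within* the spooky pebble game.
- Zhandry [Zha24] proves a space lower bound for *unitary* simulation of quantum circuits with resets. It relies on unclonable intermediate states, so it does not cover classical programs, and it does not apply to algorithms that measure.

Recent memory lower bounds for other problems appear in [HHL26, MZ26]. The bounds of [AGK26] for amplitude estimation restrict coherence time rather than memory.

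We also borrow several ideas. The binomial recursion is from Griewank's checkpointing [Gri92]. Inequality (6) is in the spirit of the faulty-oracle bound of [RS08]. Our algorithm adapts the vector $|1+\mathrm iy\rangle$ of [KO23], treating it as a catalyst in the style of [BJY24].

## 2 Preliminaries

**Definition 2.1 (Calls).** A *call* is the unitary
$$|t,x,v,a\rangle\mapsto|t,x,v,a\oplus g_t(x,v)\rangle,$$
where $g_0\equiv0^w$ provides controlled calls. The map decoding $v_T$ as a real number is known to the algorithm.

**Definition 2.2 (Memory).** An algorithm with *$M$ qubits and unlimited classical memory* acts on $M$ qubits, including the query registers. Between calls it applies arbitrary quantum instruments, which may depend on all earlier outcomes. An algorithm with *total memory $M$* is the same, except that each instrument may depend only on the number of calls made so far. We count calls in the worst case.

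We purify an algorithm by appending each outcome to a transcript register. Its operations between calls then become isometries.

In the *reversible pebble game* on nodes $1,2,\dots$, a move adds or removes a pebble at node 1, or at a node whose predecessor is pebbled.

**Fact 2.3** ([LTV98]). *Starting from the empty configuration, and never having more than $p$ pebbles down, one cannot pebble node $2^p$.*

## 3 Establishing Theorem 1.3: pebbling in superposition

Fix $x$, write $h_t=h_{x,t}$, and let $T_0=\lfloor T/2\rfloor$. The *upper labels* are those with $T_0<t<T$.

States are functions of the labels, with norm $\|\Psi\|^2=\mathbb E_h\|\Psi(h)\|^2$. Let $\Lambda$ be the orthogonal projection that averages over the upper labels. Intuitively, $\Lambda\Psi$ is the part of the state in which these labels have been cleaned up.

### 3.1 Histories

Let $\Pi_t$ project onto the query input $(t,x,h_{t-1})$. Put $\Pi=\sum_{t=1}^T\Pi_t$ and $\Pi_0=I-\Pi$, and let $X_t$ add $h_t$ to the answer register. Condition on the labels of the other seeds, and absorb their part of each call into the algorithm. A call is then
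$$\Pi_0+\sum_{t=1}^T\Pi_tX_t .$$

Choosing one summand from every call gives $\Psi=\sum_\omega\Psi_\omega$, where the *history* $\omega$ ranges over $\{0,\dots,T\}^Q$. If $\omega_j=t\ge1$, we say that step $t$ *occurs* at time $j$, and call this an *event*. Unless step $T$ occurs, $\Psi_\omega$ does not depend on whether $x$ is marked.

A *product weight* is a function $F(\omega)=\prod_j\phi_j(\omega_j)$ with all $|\phi_j|\le1$. The vector $\Psi[F]=\sum_\omega F(\omega)\Psi_\omega$ is obtained by replacing the $j$th call with
$$\phi_j(0)I+\sum_{t=1}^T\Delta_{j,t},\qquad \Delta_{j,t}=\Pi_t\big(\phi_j(t)X_t-\phi_j(0)I\big).\tag{1}$$
We will use three properties of this operator.

- It is a contraction, and it remains one if any of the $\Delta_{j,t}$ are deleted.
- Each $\Delta_{j,t}$ has norm at most 2, and $\Delta_{j,t}=\Pi_t\Delta_{j,t}\Pi_t$.
- The term $\Delta_{j,t}$ involves only $h_{t-1}$ and $h_t$. If $\phi_j(t)=0$, it involves only $h_{t-1}$.

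### 3.2 Histories that do not matter

*Cut $c$* is the moment just after call $c$.

**Definition 3.1.** Label $t$ is *needed* at cut $c$ if, for some $u>c$, we have $\omega_u=t+1$ and $\omega_j\ne t$ for $c<j<u$. It is *left over* at cut $c$ if, for some $u\le c$, we have $\omega_u=t+1$ and $\omega_j\ne t$ for $u<j\le c$.

A *certificate* is one of the following statements, with all its cuts, labels, steps and times $u$ specified.

- **(A)** An upper label is left over at cut $Q$.
- **(B)** There are $k+1$ upper labels needed at a single cut.
- **(C)** There are $2k+1$ upper labels left over at a single cut.
- **(D)** Some step $t\le T_0$ never occurs.

A certificate forbids certain values of each $\omega_j$. A product weight *obeys* it if each $\phi_j$ vanishes on the forbidden values.

**Lemma 3.2.** *Suppose the algorithm has $kw$ qubits, and let $\delta=(2Q)^{2k+1}2^{-w/2}$. If $F$ obeys a certificate of type (A) or (B), then $\|\Lambda\Psi[F]\|\le\delta$. The same holds for type (C) if the total memory is $kw$. For type (D), $\|(I-\Lambda)\Psi[F]\|\le\delta$.*

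*Proof.* Put $\eta=4Q^22^{-w}$. For types (A)–(C), fix all labels except the upper ones, and let $\mathbb E$ average over the upper ones. Let $\alpha(h)$ be the weighted state at the specified cut, and let $B(h)$ be the weighted evolution after it.

We first claim that if $i$ labels are specified as needed, then every fixed unit vector $e$ satisfies
$$\mathbb E\|B(h)e\|^2\le\eta^i.\tag{2}$$
Expand every call after the cut using (1). For each specified label $t$, with its time $u$, the only nonzero summand at time $u$ is $\Delta_{u,t+1}$. So each nonzero term has a first time $j_t\le u$ at which it chooses $\Delta_{\cdot,t+1}$. Group the terms according to the tuple $(j_t)$. There are at most $Q^i$ groups.

Each group sums to a product of contractions and the $i$ operators $\Delta_{j_t,t+1}$. No factor before time $j_t$ involves $h_t$, because $\Delta_{j,t+1}$ has been deleted there and $\phi_j(t)=0$. Hence $\Pi_{t+1}$ tests the query against a label that is independent of the state. So $\Delta_{j_t,t+1}$ multiplies the mean squared norm by at most $4\cdot2^{-w}$. The triangle inequality over the groups gives (2).

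Now apply the same argument to the adjoint of the evolution before the cut. If $i$ labels are specified as left over, it shows that every fixed unit vector $e$ on memory and transcript satisfies
$$\mathbb E|\langle e|\alpha(h)\rangle|^2\le\eta^i.\tag{3}$$

*Type (A).* Taking $i=1$ in (3) gives $\|\mathbb E\alpha(h)\|^2\le\eta$.

*Type (B).* Decompose according to the transcript $\rho$ up to the cut. This gives memory vectors $\alpha_\rho(h)$ and continuations $B_\rho(h)$, whose ranges are orthogonal for different $\rho$. Summing (2) over a basis of the memory bounds the Frobenius norm: $\mathbb E\|B_\rho\|_F^2\le2^{kw}\eta^{k+1}$. By Cauchy–Schwarz,
$$\|\mathbb E\Psi[F]\|^2=\sum_\rho\|\mathbb E[B_\rho\alpha_\rho]\|^2\le\sum_\rho\mathbb E\|B_\rho\|_F^2\cdot\mathbb E\|\alpha_\rho\|^2\le2^{kw}\eta^{k+1}\le\delta^2.$$
Notice that the length of the transcript plays no role.

*Type (C).* Now the continuation does not read the transcript. Thus $\Psi[F]=\sum_a\alpha_a(h)\otimes\beta_a(h)$, where $a$ ranges over the $2^{kw}$ memory basis states, $\alpha_a$ is a vector in the transcript register, and $\beta_a=B(h)|a\rangle$.

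By (3) and Cauchy–Schwarz, every scalar function $f$ satisfies $\|\mathbb E[f\alpha_a]\|^2\le\eta^{2k+1}\mathbb E|f|^2$. Summing this over the coordinates $f$ of $\beta_a$ gives $\|\mathbb E[\alpha_a\otimes\beta_a]\|^2\le\eta^{2k+1}$. Hence $\|\mathbb E\Psi[F]\|\le2^{kw}\eta^{k+1/2}=\delta$.

*Type (D).* Delete $\Delta_{j,t'}$ for all $j$ and all $t'>t$. The resulting run is independent of $h_t,\dots,h_{T-1}$, so $\Lambda$ fixes its final state. At each time, this run has mean weight at most $2^{-w}$ on $\sum_{t'>t}\Pi_{t'}$. Restoring the deleted terms one call at a time therefore changes the final state by at most $2Q\,2^{-w/2}$. ∎

### 3.3 Finding a certificate with few questions

A *question* about a history has one of two forms.

- How many events, with step in a given range, occur in a given time interval?
- When is the $i$th occurrence of a given step after (or before) a given cut, if there is one?

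Each question has at most $Q+1$ answers.

**Lemma 3.3.** *Suppose that all histories reaching some leaf of a question tree satisfy a fixed certificate. Then the indicator of that leaf is an average of product weights obeying the certificate.*

*Proof.* Every answer is a conjunction of conditions of the form $Z(\omega)=m$, where $Z$ counts the events in a rectangle of times and steps. The indicator of such a condition is the average of $e^{\mathrm i\theta(Z(\omega)-m)}$ over uniform $\theta$, and this function is a product weight. Multiply these representations together. Then multiply by the certificate's indicator, which is a product weight equal to 1 on the leaf. ∎

So a tree of depth $d$ loses only a factor $(Q+1)^d$ in Lemma 3.2. The next lemma supplies the main tree.

**Lemma 3.4.** *Let $k\le T/16$. There is an integer $\tau=\Omega(rT)$ with the following property. If step $T$ occurs and there are fewer than $\tau$ events, then $O(k\log^2T)$ questions suffice to find a certificate of type (A) or (B).*

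*Proof.* **Parameters.** We choose positive integers $\lambda$ and $G\le4k$ with
$$\lambda G=\Omega(r),\qquad \lambda^k\binom{k+G}{k}\le T/8 .$$
Let $r'\ge1$ be the largest integer with $\binom{k+r'}k\le T/8$. Doubling $j\ge1$ multiplies $\binom{k+j}k$ by at least $3/2$, so $r\le64(r'+1)$. If $r'<4k$, take $\lambda=1$ and $G=r'$. Otherwise take $\lambda=\lfloor r'/(4k)\rfloor$ and $G=k$, and use $(4\lambda)^k\le(r'/k)^k\le\binom{k+r'}k$. Set $\tau=\lceil\lambda GT/4\rceil$.

**Last occurrences.** Let $e_t$ be the last time at which step $t$ occurs, or $0$ if it never does. Ask for $e_T>0$ first, and ask for other $e_t$ with $t>T_0$ whenever they are used.

Suppose we ever see $t<t'$ with $e_t<e_{t'}$. Bisection then finds $p\in[t,t')$ with $e_p<e_{p+1}$, which is a certificate of type (A). We may therefore assume that the values we see are positive and strictly decreasing in $t$.

**Blocks.** A *block* is an interval of steps $J=[a,b]\subseteq[T_0+1,T]$. Its *window* is the time interval $[e_b,e_a]$. Let $\operatorname{cost}(J)$ be the number of events in the window with step in $J$. A step $t<a$ *supports* $J$ if it does not occur in the window.

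It suffices to find blocks $J_1\supseteq\dots\supseteq J_{k+1}$, where $J_i=[a_i,b_i]$ is supported by a step $t_i$, and $t_{i+1}\in J_i$. Indeed, consider the cut just before time $e_{a_{k+1}}$. After this cut, step $a_i$ occurs before step $t_i$ does. Bisection on next-occurrence times finds a needed label in $[t_i,a_i)$. These ranges are disjoint, so we obtain a certificate of type (B).

Define
$$\beta(i,g)=\lambda^i\left(\binom{i+g}{i}-1\right).$$
Call $J$ *$(i,g)$-cheap* if $\operatorname{cost}(J)<\lambda g|J|-\beta(i,g)$. No block is $(i,0)$-cheap. The initial block $[T_0+1,T]$ is $(k+1,G)$-cheap, since it has at least $T/2$ steps and
$$\beta(k+1,G)\le2\lambda G\cdot\lambda^k\binom{k+G}k\le\lambda GT/4 .$$

Given an $(i,g)$-cheap block $J=[a,b]$ with $i,g\ge1$, we will use $O(\log^2T)$ questions to find one of the following:

- an $(i,g-1)$-cheap sub-block; or
- an $(i-1,g)$-cheap sub-block supported by a step of $J$.

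After at most $k+1+G$ repetitions we have the required $k+1$ supported blocks.

**Splitting a block.** Since $\beta(i,g)\ge\lambda g$, we have $a<b$. For $p\in[a,b]$, let $Z(p)$ count the events during $[e_b,e_p]$ with step in $[a,p)$. The inequality $Z(p)\ge\lambda(p-a)$ holds at $p=a$ and fails at $p=b$. By bisection, find $p$ such that it holds at $p$ and fails at $p+1$.

Put $J^-=[a,p]$ and $J^+=[p+1,b]$. The events counted by $Z(p)$, $\operatorname{cost}(J^-)$ and $\operatorname{cost}(J^+)$ are disjoint, so
$$\operatorname{cost}(J)\ge\lambda(|J^-|-1)+\operatorname{cost}(J^-)+\operatorname{cost}(J^+).$$
Pascal's identity gives $\beta(i,g)\ge\lambda+\beta(i,g-1)+\lambda\beta(i-1,g)$. Hence either $J^-$ is $(i,g-1)$-cheap, and we are done, or
$$\operatorname{cost}(J^+)<\lambda g|J^+|-\lambda\beta(i-1,g).$$

**Finding a support.** In the latter case we use $Z(p+1)<\lambda|J^-|$. Repeatedly halving $J^-$, and keeping the half with the smaller average count, finds a step $t\in J^-$ that occurs fewer than $\lambda$ times in the window of $J^+$.

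For a sub-block $K\subseteq J^+$, let $m_K$ count the occurrences of $t$ in its window. Then $K=J^+$ satisfies
$$\operatorname{cost}(K)<\lambda g|K|-(m_K+1)\beta(i-1,g).\tag{4}$$

While $m_K>0$, let $u$ be the time of the median occurrence. Bisection finds $p',p'+1\in K$ with $e_{p'+1}<u<e_{p'}$. Split $K$ between these two steps into $K'$ and $K''$. Neither window contains $u$, so
$$(m_{K'}+1)+(m_{K''}+1)\le m_K+1 .$$
Their costs sum to at most $\operatorname{cost}(K)$, so one of them satisfies (4), and we continue with it.

Each split at least halves $m_K$. After $O(\log T)$ splits we have $m_K=0$. Then $K$ is supported by $t$ and is $(i-1,g)$-cheap. ∎

If certificates of type (C) are allowed, no bound on the number of events is needed.

**Lemma 3.5.** *Let $8^k\le T/4$. If step $T$ occurs, then $O(8^k\log(2Q))$ questions suffice to find a certificate of type (A), (B) or (C).*

*Proof.* View the labels $T-8^k,\dots,T-1$, all of which are upper, as the nodes of a path. Let $S_c$ be the set of them that are needed or left over at cut $c$. We can determine $S_c$ with $O(8^k)$ questions about next and previous occurrences.

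An occurrence of step $t$ affects only labels $t-1$ and $t$. Label $t-1$ is needed just before the occurrence and left over just after it. Thus consecutive sets $S_c$ are equal or differ by one move of the reversible pebble game.

If $S_Q\ne\emptyset$, we have a certificate of type (A). Otherwise $S_Q$ belongs to the family $\mathcal R$ of configurations reachable from $\emptyset$ with at most $3k$ pebbles. Just before an occurrence of step $T$, the last node is pebbled, so that configuration is outside $\mathcal R$ by Fact 2.3.

Bisection over cuts finds $c$ with $S_c\notin\mathcal R$ and $S_{c+1}\in\mathcal R$. This forces $|S_c|>3k$. Hence either $k+1$ labels are needed or $2k+1$ are left over. ∎

Let $\Psi_{(m)}$ be the sum of $\Psi_\omega$ over histories with exactly $m$ events. Take $\tau$ from Lemma 3.4 in the setting of Theorem 1.1(a), and take $\tau=Q+T$ in the setting of Theorem 1.2. In both cases $\tau=\Omega(T)$.

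**Proposition 3.6.** *With $\nu=2^{-w/4}$,*
$$\sum_{m<T_0}\|(I-\Lambda)\Psi^\emptyset_{(m)}\|\le\nu,\qquad\sum_{m<\tau}\|\Lambda(\Psi^x_{(m)}-\Psi^\emptyset_{(m)})\|\le\nu .$$

*Proof.* Begin each tree by asking for $m$. If $m<T_0$, halving the range $[1,T_0]$ by average count finds a certificate of type (D) in $O(\log T)$ questions. In the second sum, histories without step $T$ cancel, and Lemma 3.4 or Lemma 3.5 handles the rest.

By Lemmas 3.2 and 3.3, each sum is at most $2(Q+1)^d\delta$, where $d$ is the depth of the tree. Since $Q\le n^2T$, the hypothesis on $w$ makes this at most $\nu$ when $C$ is large enough. ∎

### 3.4 Completing the proof

It remains to control histories with many events. For $|z|\le1$, put $\Psi(z)=\sum_mz^m\Psi_{(m)}$. This is the run in which every call is followed by $I-(1-z)\Pi$. It is a unit vector when $|z|=1$, and $\Psi(1)=\Psi$.

**Lemma 3.7.** *For $0<z<1$,*
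$$\|\Psi^x-\Psi^x(z)\|^2\le(1-z)\,Q\,\big(1-\|\Psi^x(z)\|^2\big),\tag{5}$$
$$1-\operatorname{Re}\langle\Psi^\emptyset|\Psi^\emptyset(z)\rangle\le2(1-z)q_x.\tag{6}$$

*Proof.* In either the marked or the unmarked case, let $\psi_j$ and $\chi_j$ be the undamped and damped states before call $j$. Put $\tilde q=\sum_j\|\Pi\chi_j\|^2$. Adding up the losses of norm gives
$$1-\|\Psi(z)\|^2=(1-z^2)\tilde q\ge(1-z)\tilde q .$$
Telescoping gives $\|\Psi-\Psi(z)\|\le(1-z)\sum_j\|\Pi\chi_j\|\le(1-z)\sqrt{Q\tilde q}$, which proves (5).

Let $\varepsilon$ denote the left side of (6). Telescoping the inner product gives
$$\varepsilon=(1-z)\operatorname{Re}\sum_j\langle\psi_j|\Pi|\chi_j\rangle\le(1-z)\sqrt{q_x\tilde q}.$$
Also $(1-z)\tilde q\le2(1-\|\Psi^\emptyset(z)\|)\le2\varepsilon$. Thus $\varepsilon^2\le2(1-z)q_x\varepsilon$. ∎

*Proof of Theorem 1.3.* For a positive integer $L$, put $z=2^{-1/L}$, so that $1-z\le1/L$. Define two probability densities on the unit circle:
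$$P_L(\zeta)=\frac{1-z^2}{|1-z\zeta|^2},\qquad K_L(\zeta)=\tfrac43(1-z^2)\Big|\sum_{m=0}^{L-1}z^m\zeta^m\Big|^2 .$$
Since $K_L=\frac43|1-\zeta^L/2|^2P_L$, we have $P_L/3\le K_L\le3P_L$.

The first density is the Poisson kernel, so $\mathbb E_{P_L}\Psi(\zeta)=\Psi(z)$. The second has degree below $L$. So $\mathbb E_{K_L}\Psi(\zeta)$ is a combination of the $\Psi_{(m)}$ with $m<L$, with coefficients of modulus at most 1. By (6),
$$\mathbb E_{K_L}\|\Psi^\emptyset(\zeta)-\Psi^\emptyset\|^2\le3\,\mathbb E_{P_L}\|\Psi^\emptyset(\zeta)-\Psi^\emptyset\|^2\le12q_x/L.\tag{7}$$

Write $\Phi=\Lambda\Psi^\emptyset$ and $\xi=q_x/T+\nu$. First take $L=T_0$. Inequality (7) and the first half of Proposition 3.6 give
$$\|\Psi^\emptyset-\Phi\|\le\sqrt{12q_x/T_0}+\nu=O(\sqrt\xi).$$

Now take $L=\tau$. Since $\Phi$ lies in the range of $\Lambda$, the second half of Proposition 3.6 shows that $\mathbb E_{K_\tau}\langle\Phi|\Psi^x(\zeta)\rangle$ and $\mathbb E_{K_\tau}\langle\Phi|\Psi^\emptyset(\zeta)\rangle$ differ by at most $\nu$. Both $\Psi^x(\zeta)$ and $\Psi^\emptyset(\zeta)$ are unit vectors, so
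$$\mathbb E_{K_\tau}\|\Psi^x(\zeta)-\Phi\|^2\le\mathbb E_{K_\tau}\|\Psi^\emptyset(\zeta)-\Phi\|^2+2\nu=O(\xi).$$

Passing to $P_\tau$ costs a factor of at most 3. With $z=2^{-1/\tau}$, the resulting expectation splits into a variance and a squared bias:
$$\big(1-\|\Psi^x(z)\|^2\big)+\|\Psi^x(z)-\Phi\|^2=O(\xi).$$
By (5), $\|\Psi^x-\Psi^x(z)\|^2=O(Q\xi/\tau)$. The triangle inequality along $\Psi^x,\ \Psi^x(z),\ \Phi,\ \Psi^\emptyset$ finishes the proof. ∎

## 4 Consequences, and a matching algorithm

### 4.1 The lower bounds

*Proof of Theorems 1.1(a) and 1.2.* Take $N=\lfloor n/3\rfloor^2$. Decode the output as $\sqrt N$ on a marked seed and as $0$ otherwise. With at most one marked seed we have $\sigma\le1$, and $\mu$ is either $0$ or $1/\sqrt N\ge3/n$. A correct algorithm distinguishes these cases, so $\|\Psi^x-\Psi^\emptyset\|=\Omega(1)$ for every $x$.

We may assume $Q\le n^2T$. Since $\sum_xq_x\le Q$, some seed has $q_x\le Q/N$. For large $C$, the term $(1+Q/\tau)2^{-w/4}$ is smaller than any prescribed constant. Theorem 1.3 therefore gives
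$$\Big(1+\frac Q\tau\Big)\frac Q{NT}=\Omega(1).$$
When $\tau=\Omega(rT)$, this says $Q=\Omega(\min\{NT,\ T\sqrt{Nr}\})$. When $\tau=Q+T$, it says $Q=\Omega(NT)$. ∎

### 4.2 Sweeps and cleanups

Suppose a register holds $v_t(x)$, with $x$ in superposition. Measuring that register in the Hadamard basis frees it and returns a uniform string $b_t$. The only other effect is to multiply $|x\rangle$ by $(-1)^{b_t\cdot v_t(x)}$.

Thus two scratch registers and $T$ calls suffice to compute $y(x)$, use it as a control, and measure it away. We call this a *sweep*. It leaves behind the sign
$$\chi(x)=(-1)^{\sum_tb_t\cdot v_t(x)} .$$
Spooky pebbling [Gid19, KSS21] removes such signs. We include a proof of the form we need.

**Lemma 4.1.** *Given strings $b_t(\ell)$, the map $|\ell,x\rangle\mapsto(-1)^{\sum_tb_t(\ell)\cdot v_t(x)}|\ell,x\rangle$ can be applied exactly with $2rT$ calls and $k+2$ registers of $w$ qubits.*

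*Proof.* Keep a classical list of the signs still to be applied, updating it after every measurement. Suppose $v_a$ is available and $b-a<\binom{i+g}i$. We show by induction that the signs for steps in $(a,b]$ can be settled with $i$ storage registers and two scratch registers, calling each step at most $2g$ times.

There is nothing to do if $a=b$. Otherwise $i,g\ge1$, and Pascal's identity gives $p\in(a,b]$ with
$$p-1-a<\binom{i+g-1}{i},\qquad b-p<\binom{i-1+g}{i-1}.$$
Sweep from $v_a$ to $v_p$ and store $v_p$. Settle $(p,b]$ with parameters $(i-1,g)$, and apply the sign for step $p$. Then sweep from $v_a$ to $v_{p-1}$, use it to uncompute $v_p$, and clear the scratch registers. Finally, settle $(a,p-1]$ with parameters $(i,g-1)$.

The lemma is the case $(a,b,i,g)=(0,T,k,r)$. ∎

### 4.3 One cleanup for many sweeps

Kothari and O'Donnell reduce Mean Estimation to a decision problem.

> **Problem (the Main Task of [KO23]).**
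> *Input:* $\epsilon>0$.
> *Promise:* $\mathbb E[y^2]\le1$, and either (i) $|\mu|\le\epsilon/2$ or (ii) $\epsilon\le|\mu|\le2\epsilon$.
> *Output:* Which case holds, with probability at least $2/3$.

Given the bound $\sigma\le1$, their reduction is classical [KO23, Section 4.1]. It draws one sample and then solves the Main Task for affine functions of $y$, with parameters satisfying $\sum1/\epsilon=O(n)$. Ordinary sampling supplies the alternative bound $O(n^2T)$. So Theorem 1.1(b) follows from the next lemma.

**Lemma 4.2.** *The Main Task can be solved with $O(T\sqrt r/\epsilon)$ calls and $(k+2)w+O(\log(NT))$ qubits.*

*Proof.* Rescaling by a constant, assume that $s=\sqrt{\mathbb E[y^2]}\le10^{-3}$. We may also assume $\epsilon\le10^{-3}$, since otherwise case (ii) is impossible. Put $\kappa=1/\sqrt r$. For a function $f$ on seeds, write $|f\rangle=N^{-1/2}\sum_xf(x)|x\rangle$. In particular, $|\mathbf 1\rangle$ is the uniform superposition.

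**The algorithm.** Keep an index register $\mathsf I$, with values $\star,0,1,\dots,r$, and a seed register $\mathsf A$. Start in the state $\frac1{\sqrt2}(|\star\rangle+|0\rangle)|\mathbf 1\rangle$. Perform $R=\lfloor2\pi/(3\kappa\epsilon)\rfloor$ rounds, with $\ell$ cycling through $1,\dots,r$. A round has four steps.

1. Prepare a second seed register $\mathsf B$ in $|\mathbf 1\rangle$. If $\mathsf I\in\{0,\ell\}$, swap $\mathsf A$ and $\mathsf B$.
2. On the subspace where $\mathsf B$ is orthogonal to $|\mathbf 1\rangle$, exchange the index values $0$ and $\ell$. Then measure whether $\mathsf I=\ell$, and abort if so.
3. Sweep the seed in $\mathsf B$. While its value $y$ is available, apply the following unitary to the span of $|0\rangle$ and $|\ell\rangle$:
$$\frac1{1+\mathrm i\kappa y}\begin{pmatrix}1&\mathrm i\kappa y\\ \mathrm i\kappa y&1\end{pmatrix}.$$
4. If $\mathsf I=\ell$, swap $\mathsf A$ and $\mathsf B$. Measure $\mathsf B$ in the standard basis.

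At the end, measure $\mathsf I$ in a basis containing $(|\star\rangle\pm|0\rangle)/\sqrt2$. Answer (i) on outcome $+$, and (ii) otherwise.

**Removing the signs.** Where $\mathsf I\ne\ell$, the sign left by the sweep is $\chi(x)$ for the seed $x$ just measured. We compute it by a classical run and undo it immediately.

Where $\mathsf I=\ell$, the sign is a function of $\mathsf A$. This operator commutes with the rounds for the other values of $\ell$. So after every $r$ rounds, a single application of Lemma 4.1 removes all $r$ pending signs. Signs still pending at the end do not affect the answer.

The total cost is at most $4RT=O(T\sqrt r/\epsilon)$ calls. The memory bound holds because $r\le T$.

**Correctness.** We may now ignore the signs and leave each used copy of $\mathsf B$ unmeasured. The non-aborting part of a round is then a contraction $V_\ell$. It sends $|\star\rangle|\mathbf 1\rangle$ to $|\star\rangle|\mathbf 1\rangle|\mathbf 1\rangle$. To follow the other branch, consider
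$$\Xi=|0\rangle|\mathbf 1\rangle+\sum_{\ell=1}^r|\ell\rangle|\mathrm i\kappa y\rangle ,$$
which is at distance $s$ from $|0\rangle|\mathbf 1\rangle$.

Let $f=\mathrm i\kappa y/(1+\mathrm i\kappa y)$, so that $\||f\rangle\|\le s$. Steps 1 and 2 turn the components of $\Xi$ with indices $0$ and $\ell$ into
$$|0\rangle\,|\mathbf 1\rangle\,|\mathbf 1+\mathrm i\kappa(y-\mu)\rangle .$$
Steps 3 and 4 turn this into
$$|0\rangle\,|\mathbf 1\rangle\,|\mathbf 1-\mathrm i\kappa\mu(\mathbf 1-f)\rangle\;+\;|\ell\rangle\,|\mathrm i\kappa y-\mathrm i\kappa\mu f\rangle\,|\mathbf 1\rangle .$$
The other components of $\Xi$ just acquire a factor $|\mathbf 1\rangle$. Using $|\mu|\le s$ and $\|\Xi\|\le2$, we get
$$\big\|V_\ell\Xi-e^{-\mathrm i\kappa\mu}\,\Xi\otimes|\mathbf 1\rangle\big\|\le(1+\sqrt2)\kappa|\mu|s+\kappa^2\mu^2\le4\kappa|\mu|s .$$

Put $\theta=R\kappa\mu$, so that $|\theta|\le4\pi/3$. Summing the errors over the rounds, the final non-aborted vector is within $(2s+4|\theta|s)/\sqrt2<0.014$ of
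$$\tfrac1{\sqrt2}\big(|\star\rangle+e^{-\mathrm i\theta}|0\rangle\big)\otimes|\mathbf 1\rangle^{\otimes(R+1)} .$$

In case (i) we have $|\theta|\le\pi/3$. In case (ii) we have $2\pi/3-\epsilon\le|\theta|\le4\pi/3$. In either case the displayed state gives the correct answer with probability at least $0.749$. The algorithm therefore succeeds with probability at least $0.749-0.028>2/3$. ∎
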